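# Smoothing Decomposable Circuits Is Expensive Even with Subtraction

Claude

*Autonomous unpublished manuscript*

## Abstract

A decomposable circuit of size $m$ on $n$ variables can be smoothed in size $O(mn)$, and in near-linear size if it is structured. We show that no near-linear method exists in general, even if the output may use negative weights and cancellations. For every $\varepsilon>0$ we give deterministic decomposable circuits of size $n^{1+\varepsilon}$ whose smooth versions have size at least $n^{5/3-\varepsilon}$ over every field. The bound holds for every syntactically multilinear circuit that computes the weighted model count. The proof is a reduction to essential covers of the hypercube. Under the conjecture of Linial and Radhakrishnan on such covers, it gives the optimal bound $n^{2-\varepsilon}$. In contrast, once division is allowed, weighted model counting and All-Marginals take linear time on every deterministic decomposable circuit, for arbitrary weights.

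## 1 Introduction

Deterministic decomposable circuits, or d-DNNFs, are a standard compilation target for probabilistic inference. Reading the gates as sums and products gives the weighted model count, provided the circuit is *smooth*: the children of each $\oplus$-gate must mention the same variables. Darwiche [2001] enforces this by inserting the missing variables, at cost $O(mn)$.

Shih, Van den Broeck, Beame and Amarilli [2019] reduced the cost to $O(m\,\alpha(m,n))$ for structured circuits, where $\alpha$ is the inverse Ackermann function. For general decomposable circuits they proved a lower bound of the same order, against algorithms that keep the original gates. This leaves almost a factor $n$ undecided, and most model counters produce circuits to which the fast algorithm does not apply [Bryant, 2025].

Shih et al. also showed that smoothing can be bypassed on structured circuits with positive weights, using subtraction and division together. It is natural to ask which operation is responsible. Subtraction can shrink arithmetic circuits exponentially [Valiant, 1980], and decomposable circuits with negative parameters are now used as probabilistic models [Loconte et al., 2024]. A cheap way to smooth with negative weights would give one decomposable circuit that is valid for all weights. We show that there is none.

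Our main contribution (Sections 3–5) is a polynomial lower bound for smoothing that allows arbitrary cancellations (Theorem 3.2). The output circuit may have any depth and any constants, and need not resemble the input. The exponent is $1+\gamma$, up to an arbitrarily small loss, whenever essential covers of the $\nu$-cube need $\Omega(\nu^\gamma)$ hyperplanes. Published results give $5/3$. We obtain the optimal exponent $2$ only conditionally.

Our second contribution (Section 6) shows that division removes the cost entirely. It extends the linear-time All-Marginals result of Shih et al. to unstructured circuits and to weights that may sum to zero. Table 1 lists the results.

**Table 1.** Results for d-DNNFs. The lower bounds hold for inputs of size $m\le n^{1+\varepsilon}$.

| Task | Operations | Complexity |
|---|---|---|
| Smoothing | $\oplus,\otimes$ | $O(mn)$ [Darwiche, 2001] |
| Smoothing | $\oplus,\ominus,\otimes$ | at least $n^{5/3-\varepsilon}$ |
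| Smoothing, assuming the Linial–Radhakrishnan conjecture | $\oplus,\ominus,\otimes$ | at least $n^{2-\varepsilon}$ |
| All-Marginals | $\oplus,\ominus,\otimes,\oslash$, zero tests | $O(m)$ |

The closest monotone question compares the additive complexity of a Boolean matrix with that of its complement. There a gap of $n^{1/4-o(1)}$ is known [Jukna and Sergeev, 2013, Problem 7.20 and its online addendum], by arguments that rely on the absence of cancellation.

With cancellation, Raz, Shpilka and Yehudayoff [2008] and Alon, Kumar and Volk [2020] proved bounds of $\tilde\Omega(n^{4/3})$ and $\tilde\Omega(n^2)$ for syntactically multilinear circuits. We follow their plan: differentiate, write the derivative as a short sum of products, and apply the rank method of Raz [2009]. Their theorems do not bound the cost of smoothing. Smoothing changes the basis separately in each variable [Broadrick et al., 2024] and so preserves the ranks involved. Their polynomials are therefore as hard before smoothing as after. Our proof distinguishes the two by differentiating in a variable and then conditioning on a branch from which that variable is missing.

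Section 2 collects the tools and Section 3 states the theorem. The two longer proofs are in the Appendix.

## 2 Background

A *logical circuit* has literals at its leaves, disjunctions $\oplus$ and conjunctions $\otimes$. An *arithmetic circuit* over a field has variables and field constants at its leaves, sums $\oplus$ and products $\otimes$. The constant $-1$ provides subtraction. Size is the number of edges, and $vars_p$ is the set of variables at or below gate $p$. Logarithms are in base 2.

**Definition 2.1.** A circuit is **decomposable** if the children of each $\otimes$-gate have disjoint variable sets. It is **smooth** if the children of each $\oplus$-gate have equal variable sets. A logical circuit is **deterministic** if no input satisfies two children of one $\oplus$-gate. A **d-DNNF** is a deterministic decomposable logical circuit.

Decomposable arithmetic circuits are also called *syntactically multilinear*. A *certificate* is a tree obtained by unfolding a circuit from its root, keeping one child of each $\oplus$-gate and all children of each $\otimes$-gate. An arithmetic circuit computes the sum, over its certificates, of the product of their leaves.

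**Definition 2.2.** A set of real affine hyperplanes is an **essential cover** of $\{0,1\}^\nu$ if it covers the cube, no proper subset does, and every coordinate has a nonzero coefficient in some hyperplane. A number $\gamma\in(0,1]$ is **admissible** if there is $c>0$ such that, for all $\nu$, every essential cover has at least $c\nu^\gamma$ hyperplanes.

Linial and Radhakrishnan [2005] proved that $1/2$ is admissible and conjectured that $1$ is. We use four published results.

**Theorem 2.3** [Sauermann and Xu, 2025]. Essential covers need $\Omega(\nu^{2/3}/(\log\nu)^{2/3})$ hyperplanes. Hence every $\gamma<2/3$ is admissible.

**Theorem 2.4** [Erdős and Rado, 1960]. Among more than $N!K^N$ distinct sets of size $N$, there are $K+1$ whose pairwise intersections all coincide.

A DNF is *unambiguous* if no input satisfies two of its terms.

**Theorem 2.5** [Göös, 2015; Balodis et al., 2021, Theorem 1]. For every constant $t$ there are $k\geq 1$, an unambiguous DNF of width at most $k$, and a falsifying input $z$ with the following property. Every restriction of $z$ to fewer than $tk$ variables extends to a satisfying input.

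Identify $\mathbb F_q^u$ with the polynomials of degree less than $u$ over $\mathbb F_q$. Fix an irreducible polynomial $E$ of degree $u$ and an integer $h\ge2$. For $r\geq1$ and $\theta\in\mathbb F_q$, let
$$\pi_{r,\theta}(a)=\big((a^{h^j}\bmod E)(\theta)\big)_{0\le j<r}\in\mathbb F_q^r .$$

**Theorem 2.6** [Guruswami, Umans and Vadhan, 2009, Theorem 3.3]. Every $B\subseteq\mathbb F_q^u$ with $|B|\le h^r$ satisfies
$$\sum_{\theta\in\mathbb F_q}|\pi_{r,\theta}(B)|\ \ge\ \big(q-(u-1)(h-1)r\big)\,|B| .$$

## 3 Smoothing with Subtraction

The weighted model count of a Boolean function $f$ is
$$\mathrm{WMC}_f(w)=\sum_{\mathbf x\models f}\ \prod_{\ell\in\mathbf x}w(\ell),$$
a polynomial in the $2n$ literal weights. We ask much less of the output circuit than to compute it.

**Definition 3.1.** A multilinear polynomial $\sum_S c_S\prod_{v\in S}v$ **represents** $f$ if $c_S\ne0$ exactly when $S$ is the set of true variables of a model of $f$.

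**Theorem 3.2.** Let $\gamma$ be admissible and $\varepsilon>0$. For infinitely many $n$ there is a Boolean function $f$ on $n$ variables such that:

1. $f$ has a d-DNNF of size at most $n^{1+\varepsilon}$.
2. Over every field, every decomposable arithmetic circuit whose polynomial represents $f$ has size at least $n^{1+\gamma-\varepsilon}$.

**Corollary 3.3.** For every $\varepsilon>0$ and infinitely many $n$, there is a function $f$ on $n$ variables with a d-DNNF of size at most $n^{1+\varepsilon}$, for which each of the following needs size $\Omega(n^{5/3-\varepsilon})$:

1. a smooth decomposable logical circuit for $f$, deterministic or not;
2. a smooth decomposable circuit over any field, with literal indicators and constants at its leaves, that is nonzero exactly on the models of $f$;
3. a syntactically multilinear circuit in the $2n$ literal weights that computes $\mathrm{WMC}_f$, over any field.

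Under the Linial–Radhakrishnan conjecture, $5/3$ can be replaced by $2$.

*Proof.* In each case, replace the negative literals, or their weights, by $1$. In case 3 the result represents $f$.

In cases 1 and 2, each certificate contains exactly one literal of every variable of the root. The coefficient of a monomial is therefore the value of the circuit on the corresponding input. In case 1 we evaluate over $\mathbb Q$, where this value counts the satisfied certificates. Multiplying by $1+v$ for each variable $v$ absent from the root costs $O(n)$ edges and gives a polynomial that represents $f$.

Now apply Theorems 2.3 and 3.2. ∎

Case 2 also covers squared circuits, since a function and its square have the same support.

## 4 The Hard Circuits

Our function reads an address and then requires certain disjoint blocks of variables to be constant. The variables outside these blocks are the ones that smoothing must insert.

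**Parameters.** Fix an integer $u\ge3$ and let $d=u(u+1)$. Take the DNF $\varphi$ of Theorem 2.5 with $t=2d$. Let $N$ be its number of variables and let $\kappa=2dk$. After negating variables we may assume $z=0$. Then $\varphi(0)=0$, so every term has a positive literal. Moreover,

$$\text{for each } J\subseteq[N] \text{ with } |J|<\kappa,\text{ some satisfiable term has no positive literal in } J. \tag{1}$$

All these quantities are constants, and asymptotic notation may depend on them. Let $L$ be a sufficiently large power of two, and set
$$G=L^{2k},\qquad h=G^u,\qquad q=G^{u+1},\qquad A=\mathbb F_q^u,$$
$$M=|A|=G^d=h^{u+1}=L^\kappa,\qquad \tau=\log M,\qquad K=\tau^2 .$$
The elements of $A$ are called *positions*. We view $A$ as a $d$-dimensional space over $\mathbb F_G$, with a basis $e_1,\dots,e_d$ and the corresponding dot product $\langle\cdot,\cdot\rangle$.

There is a *port* variable $x_a$ for each $a\in A$, and a *pool* variable $y_{a,t}$ for each $a\in A$ and $t\in\mathbb F_G$. Both have position $a$. The pool has $MG$ variables.

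**Cells.** Match the positions with the polynomials of degree less than $\kappa$ over $\mathbb F_L$. Evaluating at $N$ fixed distinct points gives each position a label $\lambda(a)\in\mathbb F_L^N$. Two different positions have labels that agree in fewer than $\kappa$ coordinates.

For a term $T$ of $\varphi$ and $\beta\in\mathbb F_L^{\,vars(T)}$, the *cell* $(T,\beta)$ is the set of positions whose label equals $\beta$ on $vars(T)$. There are $O(L^k)\le G$ cells, so we can give them distinct indices in $\mathbb F_G$.

A *table* is a map $\omega:[N]\times\mathbb F_L\to\{0,1\}$. It assigns to each position $a$ the string $z(a)=(\omega(j,\lambda(a)_j))_{j\in[N]}$. The cell $(T,\beta)$ is *active* if the bits $\omega(j,\beta_j)$ satisfy $T$.

Thus $a$ lies in an active cell of $T$ exactly when $z(a)$ satisfies $T$. Since $\varphi$ is unambiguous, the active cells are disjoint. If $z(a)=0$, then $a$ lies in none of them.

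**Definition 4.1.** A **sunflower at $a$** is a set of $K$ other positions, called **petals**, with the following property. The labels of $a$ and the petals all agree on some set $J$ of coordinates, and are pairwise different in every other coordinate.

Apply Theorem 2.4 to the sets $\{(j,\lambda(a)_j):j\in[N]\}$. It shows that for every $B\subseteq A$,

$$\text{at most } N!K^N \text{ positions } a\in B \text{ have no sunflower at } a \text{ inside } B. \tag{2}$$

The branches of our circuit are called *rows*, and are also indexed by $A$.

**Lemma 4.2.** There are tables $(\omega_i)_{i\in A}$, with associated strings $z_i(a)$, such that for every position $a$:

1. At least $2^{-N-1}M$ rows $i$ have $z_i(a)=0$.
2. For each sunflower at $a$, all but at most $K+1$ of those rows have at least $2^{-k-1}K$ active cells that contain a petal.

*Proof.* Choose the tables uniformly and independently. Part 1 holds with probability $1-o(1)$ by Chernoff's bound and a union bound over $a$.

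Fix a sunflower at $a$ with agreement set $J$. Since $|J|<\kappa$, (1) gives a term $T$. In a given row, condition on $z_i(a)=0$. The literals of $T$ in $J$ are then satisfied at every petal. The bits outside $J$ remain independent and uniform, because they come from distinct table entries. Hence the petals satisfy $T$ independently, each with probability at least $2^{-k}$. They lie in different cells of $T$, because $T$ has a positive literal outside $J$.

A row therefore fails with probability at most $\exp(-2^{-k}K/8)\le M^{-2}$. The probability that $K+2$ rows fail is at most $M^{-(K+2)}$. There are at most $M^{K+1}$ choices of $a$ and the sunflower. ∎

We fix these tables. They are the only non-explicit part of the construction.

**Groups and modes.** In row $i$, the *group* $g\in\mathbb F_G$ consists of:

- the pool variables $y_{a,\langle i,a\rangle+g}$ for all $a\in A$;
- the ports positioned in the cell with index $g$, if that cell exists and is active under $\omega_i$.

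The groups of a row are disjoint. Each has exactly one pool variable and at most one port at each position.

A *mode* specifies an $\mathbb F_G$-subspace $V\subseteq A$. It divides a group into *blocks*, where two variables share a block if their positions lie in the same coset of $V$. There are two kinds:

- $d$ *tuning modes*, with $V=\mathbb F_Ge_j$. We call their cosets *lines*.
- $uq$ *routing modes*, indexed by $(r,\theta)\in[u]\times\mathbb F_q$, with $V=\ker\pi_{r,\theta}$.

The map $\pi_{r,\theta}$ is $\mathbb F_G$-linear because $h$ is a power of $G$. This way of making the expander linear is due to Cheraghchi [2010].

**Lemma 4.3.** Let $W\subseteq A$ with $|W|\le M/(4h^2)$. One can assign $q/4$ routing modes to each $b\in W$ so that the following holds in every mode. The positions assigned that mode lie in distinct cosets, none of which is contained in $W$.

*Proof.* Take a nonempty $B\subseteq W$, and let $r\ge1$ be least with $|B|\le h^r$. Then $r\le u$ and $|B|\ge h^{r-1}$. Since $u^2h\le q/2$, Theorem 2.6 shows that $B$ meets at least $q|B|/2$ cosets in total over the modes $(r,\theta)$.

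Each of these cosets has at least $M/q^r$ elements. So for each $\theta$, the number of cosets contained in $W$ is at most
$$\frac{q^r}{4h^2}=\frac{h^rG^r}{4h^2}\le\frac{h^{r-1}}4\le\frac{|B|}4 .$$
Thus $B$ meets at least $q|B|/4$ pairs (mode, coset not contained in $W$). Hall's theorem gives each position $q/4$ such pairs of its own. ∎

**The function.** Add $\log M$ *address* variables that encode a row. For each $g$, add $\lceil\log(uq+d)\rceil$ *selector* variables, with a surjection from their values onto the modes. The function $f$ is true if, in the addressed row and under the selected modes, every block of every group is all true or all false. Its number $n$ of variables satisfies $MG\le n\le3MG$.

**Lemma 4.4.** The function $f$ has a d-DNNF of size $O(MG^3q)$.

*Proof.* We share work between rows, as in the fast Walsh–Hadamard transform. Fix $g$, a mode $V$, and a set $S$ that is either empty or the cell with index $g$. Choose subspaces $0=V_0\subset\dots\subset V_d=A$ with $\dim V_t=t$, one of which is $V$. For a coset $U$ of $V_t$ and an affine map $\psi:U\to\mathbb F_G$, let
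$$\Gamma(U,\psi)=\{y_{a,\psi(a)}:a\in U\}\cup\{x_a:a\in U\cap S\}.$$
At level $t$ there are $(M/G^t)\,G^{t+1}=MG$ such sets. For $t\geq 1$, each is a disjoint union of $G$ sets from level $t-1$.

Up to the level of $V$, build for each set the conjunctions "all true" and "all false". At the level of $V$, take their disjunction. At higher levels, conjoin the gates of the $G$ parts. This takes $O(MG^2)$ edges, and $O(MG^3q)$ over all $g$, $V$ and $S$.

For each row and group, a decision tree on the selector picks the appropriate gate of level $d$. Conjoin these trees over the groups, and place a decision tree on the address above them. This adds $O(MGq)$ edges. All disjunctions are deterministic. All conjunctions are decomposable, since the groups of a row are disjoint. ∎

## 5 Lower Bound

Call a set $C$ of variables *substantial for $a$* if it contains at most half of the pool, and it contains either at least a quarter of the pool or the ports of a sunflower at $a$. Families of sets are counted with multiplicity.

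A small circuit has a derivative that is a short sum of products along substantial sets. The following lemma adapts the decomposition of Raz et al. [2008], with sunflowers in place of a threshold on cardinality. It is proved in Appendix A.

**Lemma 5.1.** Let $\Phi$ be computed by a decomposable arithmetic circuit of size $s$ and fan-in two. There are a position $a$ and a family $\mathcal C$ of at most $3N!K^N(s+1)/M$ sets, each substantial for $a$, such that
$$\frac{\partial\Phi}{\partial x_a}=\sum_{C\in\mathcal C}P_C\,Q_C . \tag{3}$$
Here $P_C$ is multilinear in the variables of $C$, and $Q_C$ is multilinear in the other variables.

Given a row and a mode for each group, a *pairing* selects from some of the blocks one ordered pair $(v^+,v^-)$ of distinct variables. We call $v^+$ *positive* and $v^-$ *negative*. The *imbalance* $\chi(C)$ is the number of positive variables in $C$ minus the number of negative ones. Set
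$$R=\Big\lfloor \big(M/(h^2G^3)\big)^{\gamma}\Big\rfloor .$$

**Lemma 5.2.** Let $\mathcal C$ be a family of at most $R$ sets, each substantial for $a$. There are a row $i$ with $z_i(a)=0$, a mode for each group, and a pairing such that $|\chi(C)|>\tau$ for every $C\in\mathcal C$.

The proof is in Appendix B. Sets that split many lines are handled by the tuning modes and the bound on essential covers. In most groups, the pool variables of the other sets are confined to a small region $W$. The routing modes place positive variables inside $W$, including many petals, and put their negative partners outside it.

*Proof of Theorem 3.2.* Choose $u\ge\max(3,7/\varepsilon)$. Part 1 follows from Lemma 4.4, since $MG^3q=MG^{u+4}=o(M^{1+2/u})$.

For part 2, let $\Phi$ represent $f$. At the cost of a constant factor, assume that its circuit has fan-in two, and let $s$ be its size. Take $a$ and $\mathcal C$ from Lemma 5.1, and suppose that $|\mathcal C|\le R$. Take the row, modes and pairing from Lemma 5.2, and let the pairs be $(v_j^+,v_j^-)$ for $j\in[r]$. Since $z_i(a)=0$, the port $x_a$ belongs to no block.

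Apply the following operations to both sides of (3):

- In each address or selector variable $v$, extract the coefficient of $v^1$ or $v^0$, according to a fixed encoding of the chosen row and modes.
- In each block that has a pair, set the unpaired variables to $1$.
- Set all other unpaired variables to $0$.

Each operation is linear and concerns a single variable, so every term on the right remains a product along $C$.

The left side becomes
$$\sum_{I\subseteq[r]}c_I\prod_{j\in I}v_j^+v_j^- .$$
Exactly one model of $f$ contributes to $c_I$. It has the chosen address and selectors, it sets $x_a$ and the blocks of the pairs in $I$ to true, and it sets everything else to false. Hence $c_I\ne0$.

Form the coefficient matrix whose rows are indexed by monomials in the positive variables and whose columns are indexed by monomials in the negative variables. For the left side this matrix is diagonal, of rank $2^r$.

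Suppose $C$ contains $r^+$ positive and $r^-$ negative variables. The matrix of its term is the Kronecker product of a $2^{r^+}\times2^{r^-}$ matrix and a $2^{r-r^+}\times2^{r-r^-}$ matrix. Its rank is at most
$$2^{\min(r^+,r^-)+\min(r-r^+,\,r-r^-)}=2^{r-|\chi(C)|}<2^{r-\tau}.$$
There are at most $R\le2^\tau$ terms, so the right side has rank less than $2^r$. This is a contradiction.

Therefore $s+1>RM/(3N!K^N)$. We have $h^2G^3\le M^{3/u}$, and $K^N$ is polylogarithmic in $M$. So $s\ge M^{1+\gamma-4/u}$ for large $L$. Finally, $n\le M^{1+1/u}$ gives $s\ge n^{1+\gamma-6/u}$. The choice of $u$ absorbs the constant factor. ∎

## 6 Computing All-Marginals

All-Marginals asks for the partial derivatives of $\mathrm{WMC}_f$ with respect to all literal weights. Let $\mu_v=w(v)+w(\neg v)$. When no $\mu_v$ vanishes, dividing the weights of $v$ by $\mu_v$ is a known substitute for smoothing [Kimmig et al., 2017]. A small extension covers the vanishing case.

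**Theorem 6.1.** Given a d-DNNF of size $m\ge n$ and arbitrary weights in a field, the weighted model count and All-Marginals can be computed with $O(m)$ field operations and zero tests.

*Proof.* Assume fan-in two. Let $Z$ be the set of variables with $\mu_v=0$ at the given weights, and let $\zeta=|Z|$. Divide the weights of each $v\notin Z$ by $\mu_v$. For a certificate $T$, let $w'(T)$ be the product of the resulting weights of its literals, and let $Z_T$ be the set of variables of $Z$ that it mentions. Each model satisfies exactly one certificate, so as rational functions of the weights,
$$\mathrm{WMC}_f=\prod_{v\notin Z}\mu_v\cdot\sum_Tw'(T)\prod_{v\in Z\setminus Z_T}\mu_v .$$

A certificate missing two or more variables of $Z$ affects neither the value nor the first derivatives at the given weights. If it misses exactly one, its last factor equals $\sum_{v\in Z}\mu_v-\sum_{v\in Z_T}\mu_v$.

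Introduce indeterminates $t,\eta$ with $\eta^2=0$, and multiply each leaf of a variable $v\in Z$ by $t(1+\eta\mu_v)$. Write the value of the root as $\sum_j(a_j+\eta b_j)t^j$. Then
$$\prod_{v\notin Z}\mu_v\cdot\Big(a_\zeta+a_{\zeta-1}\sum_{v\in Z}\mu_v-b_{\zeta-1}\Big) \tag{4}$$
has the same value and first derivatives as $\mathrm{WMC}_f$ at the given weights.

Compute the formal degree in $t$ of each gate, taking maxima at sums and adding at products. By decomposability it is at most $\zeta$. So it suffices to keep at each gate the coefficients at its formal degree and one below. These follow from the corresponding coefficients of its children in constant time.

Thus (4) has a straight-line program of size $O(m)$ that never divides by zero. Backpropagation [Baur and Strassen, 1983] gives all its derivatives in $O(m)$ further operations. ∎

## 7 Conclusion

Without structuredness, smoothing has a polynomial cost that negative weights cannot remove, while division reduces inference to linear time. Two questions remain. The first is to reach the exponent $2$ unconditionally. In our proof, the gap between $5/3$ and $2$ comes entirely from the bound on essential covers. The second is whether division-free circuits that are not syntactically multilinear can compute the weighted model count of every d-DNNF in near-linear size. Our argument does not apply to them.

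## A Proof of Lemma 5.1

Add a new root, a $\oplus$-gate whose only child is the old root, and declare its variable set to contain all variables. There are now $s+1$ edges.

Fix a position $a$. Call a set *light* if it contains less than a quarter of the pool and does not contain the ports of any sunflower at $a$. If neither a set nor its complement is light, then one of the two is substantial.

A gate $p$ is *low* if $vars_p$ is light, *high* if the complement of $vars_p$ is light, and *middle* otherwise. Leaves are low and the new root is high. A gate of the original circuit with two low children is not high, because it contains less than half of the pool.

An edge from a child $c$ to a parent $p$ is *separating* if one of its endpoints is middle, or if $p$ is a high $\oplus$-gate and $c$ is low. We attach a set to each separating edge:

- In the first case, it is the variable set of a middle endpoint.
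- In the second case, it is any set between $vars_c$ and $vars_p$ that contains exactly half of the pool.

Neither this set nor its complement is light.

The edge is *near $a$* if $p$ has a low child containing $x_a$, or if $p$ is high and $x_a\notin vars_p$. In either case $x_a$ belongs to a light set, which is one of three sets determined by $p$. By (2), each edge is near at most $3N!K^N$ positions. We can therefore choose $a$ with at most $3N!K^N(s+1)/M$ near edges.

We claim that every certificate containing a leaf $x_a$ contains a separating edge near $a$. Walk up from that leaf to the first gate $p$ that is not low. All edges into $p$ are near $a$.

1. If $p$ is middle or a $\oplus$-gate, the edge just traversed is separating.
2. Otherwise $p$ is a high $\otimes$-gate, so its other child $c'$ is not low. If $c'$ is middle, the edge $(c',p)$ is separating.
3. If $c'$ is high, descend from $c'$ within the certificate to a high gate $p'$ that has no high child in the certificate. Decomposability gives $x_a\notin vars_{p'}$, so the edges into $p'$ are near $a$. Either $p'$ has a middle child in the certificate, or it is a $\oplus$-gate whose chosen child is low. In both cases the edge from that child is separating.

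This proves the claim.

Order the separating edges near $a$, and classify the certificates by the first of these edges that they contain. Certificates containing none of them do not involve $x_a$.

Consider the class of an edge $e$ with attached set $C$. Cut its certificates at the chosen middle endpoint of $e$, or at $e$ itself in the second case. This place occurs only once in a certificate, because decomposability prevents a gate with a nonempty variable set from occurring twice.

The part below the cut uses only variables of $C$. By decomposability, the part above uses none. The two parts can be chosen independently, since avoiding the earlier edges is a condition on each part separately. The class therefore sums to the product of a multilinear polynomial on $C$ and one on its complement.

Differentiating in $x_a$ acts on just one factor of each product and removes the unclassified certificates. Replacing $C$ by its complement where necessary gives (3). ∎

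## B Proof of Lemma 5.2

For each $C\in\mathcal C$ that contains the ports of a sunflower at $a$, fix one such sunflower. Let $\sigma(C)$ be the number of pool variables in $C$. For a given row $i$, let
$$C_g=\{b\in A:\ y_{b,\langle i,b\rangle+g}\in C\}.$$
Set $D=\lceil\tau^{2/\gamma}R^{1/\gamma-1}\rceil$.

### B.1 Choosing the row

Call $C$ *even* in row $i$ if
$$\frac{\sigma(C)}{2G}\le|C_g|\le\frac{3\sigma(C)}{2G}\qquad\text{for all } g.$$
Sets with $\sigma(C)=0$ are always even.

For uniform $(i,g)$, the values $\langle i,b\rangle+g$ with $b\in A$ are uniform and pairwise independent. So $|C_g|$ has mean $\sigma(C)/G$ and variance at most $\sigma(C)/G$. By Chebyshev's inequality and a sum over $g$, the set $C$ is uneven in at most a fraction $4G^2/\sigma(C)$ of the rows.

The sum of $\sigma(C)$ over the uneven sets thus has mean at most $4G^2R$. By Markov's inequality, all but a fraction $2^{-N-2}$ of the rows satisfy
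$$\sum_{C\text{ uneven}}\sigma(C)\le2^{N+4}G^2R. \tag{5}$$

Since $(K+1)R=o(M)$, Lemma 4.2 leaves a row $i$ such that $z_i(a)=0$, inequality (5) holds, and every fixed sunflower meets at least $2^{-k-1}K$ active cells. Fix this row.

### B.2 Private lines and the region $W$

Fix a group $g$ and a direction $j\in[d]$. A set $C$ *splits* a line in direction $j$ if $C_g$ contains some but not all of its points. For $\mathcal D\subseteq\mathcal C$, let $\Lambda(\mathcal D)$ be the set of lines split by some member of $\mathcal D$.

Choose $\mathcal D_{g,j}$ to maximize $D|\mathcal D|-|\Lambda(\mathcal D)|$, and *mark* the lines of $\Lambda(\mathcal D_{g,j})$ for $(g,j)$. The maximum is nonnegative, so at most $DR$ lines are marked.

Call the sets outside $\mathcal D_{g,j}$ *$(g,j)$-tunable*. By maximality, any $t$ of them together split at least $Dt$ lines not marked for $(g,j)$. Hall's theorem then gives each of them $D$ *private lines*. These lines are split by their owner, are not marked for $(g,j)$, and are distinct for distinct owners. In particular,

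$$\text{a set that is not $(g,j)$-tunable splits no private line of $(g,j)$.} \tag{6}$$

Over all $(g,j)$, at most $dGDR$ lines are marked. Join a position $b$ to a position $o$ by changing its coordinates one at a time, using one line in each direction. If $b$ and $o$ are independent and uniform, the $j$-th line is uniform among the $M/G$ lines in direction $j$. So for some $o$, at most $dG^2DR$ positions $b$ have a marked line on their path to $o$.

Let $W$ consist of:

- these positions $b$;
- the positions of all pool variables of uneven sets;
- all petals of the fixed sunflowers.

Then
$$|W|\le dG^2DR+2^{N+4}G^2R+KR=O\!\left(\frac{\tau^{2/\gamma}M}{h^2G}\right)\le\frac M{4h^2}.$$
Fix an assignment of routing modes to $W$ as in Lemma 4.3.

Call $g$ *exceptional* for $C$ if $C$ is $(g,j)$-tunable for some $j$. If $g$ is not exceptional, then $C_g$ splits only marked lines. Following the paths to $o$ shows that $C_g$ contains all of $A\setminus W$ or none of it. If $C$ is even, then $\sigma(C)\le MG/2$ gives $|C_g|\le3M/4<|A\setminus W|$. Hence

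$$C\text{ even and } g \text{ not exceptional for } C\quad\Longrightarrow\quad C_g\subseteq W. \tag{7}$$

### B.3 Routing

Each group makes the following choices independently. With probability $1/2$ it takes a uniform tuning mode, and otherwise a uniform routing mode. It also picks one of the two types, port or pool, by a fair coin.

Suppose the group takes a routing mode with subspace $V$. For each $b\in W$ assigned that mode, take the group's variable of the chosen type at position $b$, if there is one, and make it positive. Its negative partner is the group's pool variable at some position of $(b+V)\setminus W$.

By Lemma 4.3 this is a pairing. Let $\chi_0$ be its imbalance. It has two properties:

- Every negative variable is a pool variable positioned outside $W$.
- Every variable of a group with position in $W$ is positive with probability $p=1/(16u)$.

Call $C$ *tuned* if some group $g$ takes a tuning mode $j$ for which $C$ is $(g,j)$-tunable. We show that each $C$ is tuned or has $\chi_0(C)>\tau$, except with probability $e^{-\Omega(K)}$.

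If $C$ has at least $K$ exceptional groups, it is untuned with probability at most $(1-1/(2d))^K$. Assume from now on that it has fewer.

First consider the pool variables of $C$. If $C$ is uneven, they are all positioned in $W$, so none is negative.

Suppose $C$ is even and $\sigma(C)>0$. By (7), its negative variables lie in exceptional groups, so there are at most $3K\sigma(C)/(2G)$ of them. For each of the at least $G/2$ other groups, consider the fraction of the pool variables of $C$ in that group that are positive. These fractions are independent, lie in $[0,1]$, and have mean $p$ by (7). By Hoeffding's inequality their sum is at least $pG/4$, except with probability $e^{-\Omega(G)}$. The number of positive pool variables in $C$ is then at least
$$\frac{pG}4\cdot\frac{\sigma(C)}{2G}\ \ge\ \frac{3K\sigma(C)}{2G}.$$
So in every case the pool contributes a nonnegative amount to $\chi_0(C)$.

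Next consider the ports. We have $\sigma(C)<MG/4$. For uneven $C$ this follows from (5), and for even $C$ it follows from (7), which gives $\sigma(C)\le2G|W|$. Being substantial, $C$ therefore has a fixed sunflower.

By the choice of the row, the ports of this sunflower appear in at least $2^{-k-1}K$ different groups. Take one from each group. These ports are positive independently, each with probability $p$. Except with probability $e^{-\Omega(K)}$, at least $p2^{-k-2}K>\tau$ of them are positive. No port is negative, so $\chi_0(C)>\tau$.

Since $R\,e^{-\Omega(K)}=o(1)$, we can fix the random choices so that every untuned set has $\chi_0(C)>\tau$.

### B.4 Tuning

Consider each group $g$ that took a tuning mode $j$. On each private line of $(g,j)$, choose a *candidate pair* of pool variables of the group, with the first inside the owner of the line and the second outside it.

The candidate pairs lie in distinct blocks, and routing used none of these blocks. Any subset of them can therefore be added to the pairing. Encoding the subset by a $0/1$ vector $\xi$, we have
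$$\chi(C)=\chi_0(C)+\sum_e\xi_e\big(\mathbf 1[v_e^+\in C]-\mathbf 1[v_e^-\in C]\big).$$

For an untuned set, all coefficients vanish by (6), so $\chi(C)>\tau$ for every $\xi$. Each tuned set has nonzero coefficients on at least $D$ coordinates of its own.

Suppose that no $\xi$ satisfies the lemma. Then the cube is covered by the hyperplanes $\chi(C)=t$, where $C$ is tuned and $t$ is an integer with $|t|\le\tau$. Take a minimal subcover. Let it have $\ell\le(2\tau+1)R$ hyperplanes, which involve $\nu$ coordinates in total. On those coordinates it is an essential cover, so $\nu\le(\ell/c)^{1/\gamma}$.

The hyperplanes come from at least $\ell/(2\tau+1)$ tuned sets, so $\nu\ge D\ell/(2\tau+1)$. Combining the two bounds,
$$D\le(2\tau+1)\,c^{-1/\gamma}\,\ell^{1/\gamma-1}\le\Big(\frac{2\tau+1}{c}\Big)^{1/\gamma}R^{1/\gamma-1}.$$
For large $L$ we have $(2\tau+1)/c<\tau^2$, which contradicts the definition of $D$. Hence some $\xi$ gives $|\chi(C)|>\tau$ for every $C\in\mathcal C$. ∎
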